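\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\title{Strategy selection at every noise level\\ in spatial three-player games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\pf}[1]{\par\vspace{2mm}\noindent{\bf Proof#1:}\ }
\newcommand{\eop}{\hfill$\Box$\par\vspace{3mm}}
\begin{document}
\maketitle

\noindent {\bf Abstract}: We study symmetric three-player coordination games with two strategies on the triangular lattice, under the log-linear dynamics. Suppose that the two homogeneous Nash configurations have equal potentials and that one strategy is the strictly better reply to a mixed pair of partners. A large population is known to choose this strategy when the noise is sufficiently low. We remove the restriction on the noise. At every noise level, the players of the other strategy form finite clusters with exponential tails in every Gibbs state, and they are a strict minority in every translation-invariant Gibbs state. If the payoffs are also supermodular, the Gibbs state is unique.

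\section{Introduction}

A population of agents who play a game with their neighbors, and who occasionally err, has much in common with a system of particles at a positive temperature. For potential games \cite{mon} with the log-linear rule \cite{blume} the correspondence is exact. The stationary state is a Gibbs distribution and the noise level is the temperature.

When a game has several Nash equilibria, the one observed in the long run may depend on the order of two limits. A configuration is {\bf stochastically stable} \cite{foya} if it keeps a positive probability as the noise vanishes in a fixed population. It is {\bf low-noise ensemble stable} \cite{mie} if, at a small fixed noise and in a large population, nearly all players follow it.

Mi\c{e}kisz \cite{mie} showed that these notions differ for three-player games on the triangular lattice; see \cite{mie2,mie3} for related games. His games have two strategies, $A$ and $B$, and three parameters. The advantage of $A$ against two $A$-partners is $a$, that of $B$ against two $B$-partners is $c$, and that of $B$ against a mixed pair is $b$. If $a,c>0$ and $a=b+c$, both homogeneous configurations are stochastically stable. According to Theorem 3 of \cite{mie}, the all-$A$ configuration is nevertheless the ensemble stable one when $b<0$. The proof rests on the theory of dominant ground states of Bricmont and Slawny \cite{brsl}, and it requires the noise to be below an unspecified threshold.

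The same Gibbs distributions have since been studied as models whose energy combines area, perimeter and Euler characteristic, a form of energy used earlier for microemulsions \cite{lmw}. Eldridge and Schweinhart \cite{elsch} described their low-temperature phase diagram. Their Theorem 5 gives the above selection uniformly on compact pieces of the line $a=b+c$, again at sufficiently low temperatures. Their all-temperature uniqueness theorem concerns a different line. Duminil-Copin, Glazman, Peled and Spinka \cite{dgps} proved the FKG inequality for a family of measures which contains our games with $-a\le b\le c$. They located the percolation transition when there is no three-spin interaction. We know of no result which says what is selected at intermediate noise when $a=b+c$ and $b\neq0$.

We will show that the selection takes place at every noise level. Let $a+c\ge0$, $b<0$ and $a\ge b+c$. Then the $B$-players are confined to islands whose sizes have exponential tails, whatever the boundary conditions (Theorem 1). They are also a strict minority of a large population (Theorem 2). For $a=b+c>0$ we obtain an explicit bound on their frequency, which is asymptotically exact at low noise (Theorem 3). For $-a\le b\le c$ the Gibbs state is unique (Theorem 4).

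No expansion is available at arbitrary noise, and our measures need not be monotone. We use instead a comparison with the Ising model. Relative to that model, a configuration is rewarded for each $B$-cluster and penalized for each $A$-cluster. We remove the reward by marking clusters at random. This device is due to Chayes and Machta \cite{chma}, and Glazman and Manolescu \cite{glma} used it to obtain a strict gain over the Ising model for the loop $O(n)$ model. The penalty is a cluster weight smaller than one, so marking does not apply to it. Our main observation is that the disagreement coupling of van den Berg and Maes \cite{bema}, performed in the Ising model, changes the numbers of clusters in a definite direction. The penalty can therefore only help an $A$-cluster to grow.

Section 2 describes the games and the geometric form of their potential. Section 3 contains the theorems. In Section 4, we compare the games with the Ising model. Theorem 1 is proved in Section 5 and the remaining theorems in Section 6. Section 7 is a summary.

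\section{Spatial three-player games}

Let $L$ be the triangular lattice and $d$ its graph distance. We write
$$\Lambda_n(i)=\{j:d(i,j)\le n\},\qquad \Gamma_n(i)=\{j:d(i,j)=n\},$$
and omit $i$ if it is the origin. For $V\subset L$, $\partial V$ is the set of sites outside $V$ which have a neighbor in $V$.

A configuration $X$ assigns a strategy $X_i\in\{A,B\}$ to every site. The sets of $A$-players and $B$-players are $A(X)$ and $B(X)$. Their connected components are called {\bf clusters}. The event that $i$ is joined to $V$ by a path of $B$-players is denoted by $i\lra V$. Configurations are ordered by inclusion of the sets $A(X)$, so increasing means favorable to $A$.

One game is played on each elementary triangle. An $A$-player receives $a$ if both partners play $A$, and $0$ otherwise. A $B$-player receives $0$, $b$ or $c$ when none, one or both of the partners play $B$. This game has the symmetric potential
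$$\rho(AAA)=a,\quad \rho(AAB)=0,\quad \rho(ABB)=b,\quad \rho(BBB)=b+c.$$
In the log-linear dynamics on a finite set $\Lambda$, a randomly chosen player adopts each strategy with probability proportional to $\exp(\beta\times\mbox{total payoff})$. The number $1/\beta$ is the noise level. The stationary state is \cite{mie}
$$\mu_\Lambda^\beta(X)\propto\exp\Big(\beta\sum_{T\subset\Lambda}\rho(X_T)\Big),$$
where $T$ runs over elementary triangles.

We also need boundary conditions. For a finite set $V$ and a configuration $\xi$, let $\mu_V^\xi$ be the distribution on configurations equal to $\xi$ outside $V$ given by
$$\mu_V^\xi(X)\propto\exp\Big(\beta\sum_{T\cap V\ne\emptyset}\rho(X_T)\Big).$$
Inside $V$ it depends on $\xi$ only through $\partial V$. Constant boundary conditions are denoted by $A$ and $B$.

A distribution is {\bf Gibbsian in} $V$ if, given the strategies $\xi$ outside $V$, those in $V$ follow $\mu_V^\xi$. This is the case for $\mu_\Lambda^\xi$ when $V\subset\Lambda$, and for $\mu_\Lambda^\beta$ when $V\cup\partial V\subset\Lambda$. A {\bf Gibbs state} is a distribution on $\{A,B\}^L$ which is Gibbsian in every finite set.

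Put $r=|a|+|b|+|c|$. Two values of $\rho$ differ by at most $r$, and the seven sites of $\Lambda_1(i)$ meet 24 triangles. Hence, given all other strategies, every pattern on $\Lambda_1(i)$ has probability at least
\begin{equation}\label{fe}
\omega=2^{-7}e^{-24\beta r}.
\end{equation}

We now pass to the parameters
$$J=\frac{a+c}{2},\qquad H=2(a-b-c),\qquad \theta=c-a-2b,$$
which satisfy $H+2\theta=-6b$. If $B(X)$ is finite, let $D(X)$ be the number of edges joining players with different strategies. Let $k_A(X)$ and $k_B(X)$ be the numbers of $A$-clusters and $B$-clusters, the infinite $A$-cluster included, and put
$$\chi(X)=k_B(X)-k_A(X)+1.$$
The next identity is known \cite{elsch}. We prove it to fix the constants.

\begin{prop}\label{euler}
If $B(X)$ is finite, then
$$\sum_T\big(\rho(X_T)-a\big)=-JD(X)-H|B(X)|+\theta\chi(X).$$
\end{prop}

\pf{} Let $n_s$ be the number of triangles with $s$ players of $B$. Then $D=n_1+n_2$. The complex spanned by $B(X)$ has $(n_1+2n_2+3n_3)/6$ vertices, $(n_2+3n_3)/2$ edges and $n_3$ triangles. It has $k_B$ components. Since $L$ is a triangulation, its holes correspond to the finite $A$-clusters. Euler's formula gives
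\begin{equation}\label{vef}
\chi=\#\mbox{vertices}-\#\mbox{edges}+\#\mbox{triangles}=\frac{n_1-n_2}{6}.
\end{equation}
The coefficients of $n_1$, $n_2$, $n_3$ on both sides of the identity are now $-a$, $b-a$, $b+c-a$. \eop

Suppose that a player has $k$ neighbors playing $B$, and that $k-s$ pairs of these neighbors are adjacent. Then $0\le s\le3$. By (\ref{vef}),
\begin{equation}\label{flip}
\mbox{switching this player from $A$ to $B$ changes $\chi$ by } 1-s.
\end{equation}

From now on, boundary conditions are taken to have finitely many $B$-players, which is no loss of generality. Define the Ising distribution in the field $h$ by
$$\nu_{V,h}^\xi(X)\propto\exp\big(-\beta JD(X)-h|B(X)|\big),\qquad X=\xi\ \mbox{ outside } V.$$
Proposition \ref{euler} says that
\begin{equation}\label{tilt}
\mu_V^\xi(X)\propto\lambda^{k_B(X)-k_A(X)}\,\nu_{V,\beta H}^\xi(X),\qquad \lambda=e^{\beta\theta}.
\end{equation}

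\section{Ensemble stability at arbitrary noise}

At high noise both strategies are used by about one half of the players. What may remain of ensemble stability is the geometric picture of small islands of one strategy in a sea of the other.

\begin{defi}
The strategy $A$ {\bf prevails} at the noise level $1/\beta$ if there are $C,\gamma>0$ such that, for all $n\ge1$, $i$ and $\xi$,
\begin{equation}\label{prev}
\mu_{\Lambda_n(i)}^\xi\big(i\lra\Gamma_n(i)\big)\le Ce^{-\gamma n}.
\end{equation}
\end{defi}

The same bound then holds for every distribution which is Gibbsian in $\Lambda_n(i)$. In particular it holds for $\mu_\Lambda^\beta$ whenever $\Lambda_{n+1}(i)\subset\Lambda$. Constants such as $C$ and $\gamma$ may depend on $a,b,c,\beta$.

\begin{theo}
Let $a+c\ge0$, $b<0$ and $a\ge b+c$. Then $A$ prevails at every noise level. For a given $\beta>0$, the condition $a\ge b+c$ can be relaxed to
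\begin{equation}\label{delta}
b+c-a\le\frac{(1-e^{3\beta b})\,e^{-24\beta r}}{2000\,\beta}.
\end{equation}
Under these conditions there are $C',\gamma'>0$ with the following property. In every Gibbs state, a given site belongs to a $B$-cluster of at least $k$ players with probability at most $C'e^{-\gamma'k}$, and almost surely there is exactly one infinite $A$-cluster.
\end{theo}

Exchanging the names of the strategies replaces $(a,b,c)$ by $(c,-b,a)$. The case $a,c>0$, $a=b+c$ of \cite{mie} is thus settled for every $\beta$: $A$ prevails if $b<0$ and $B$ prevails if $b>0$. If $b=0$, the game is symmetric and neither prevails.

Condition (\ref{delta}) also admits games with $0<a<b+c$. In these games the all-$B$ configuration is the only stochastically stable one. Such games, with $A$ prevailing, therefore exist at every noise level.

An infinite cluster need not contain most of the players. The frequencies of the strategies require a separate argument.

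\begin{theo}
Let $a+c\ge0$, $b<0$ and $a\ge b+c$. For every $\beta>0$ there is $\kappa>0$ such that $\mu(X_i=A)\ge\frac12+\kappa$ in every translation-invariant Gibbs state $\mu$. Moreover, along any sequence of finite sets with $|\partial\Lambda|/|\Lambda|\to0$,
$$\liminf\ \frac1{|\Lambda|}\sum_{i\in\Lambda}\mu_\Lambda^\beta(X_i=A)\ge\frac12+\kappa.$$
\end{theo}

For games with $a,c>0$ and $b<0$, the condition $a\ge b+c$ is also necessary for $A$ to be in the majority at every noise level. Indeed, if $a<b+c$, the stationary probability that more than $\epsilon|\Lambda|$ triangles are not of type $BBB$ is at most $2^{|\Lambda|}e^{-\beta(b+c-a)\epsilon|\Lambda|}$. At low noise almost all players then use $B$.

To state a quantitative bound, put $u=e^{-\beta(a+c)}$. For $u<1/3$, the spontaneous magnetization of the Ising model defined above is \cite{potts}
$$m=\Big(1-\frac{16u^3}{(1-u)^3(1+3u)}\Big)^{1/8}.$$

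\begin{theo}
Let $a=b+c>0$, $b<0$ and $u<1/3$. Put
$$p=e^{-6\beta a}\,\frac{1-m}{u^3(1+m)}=e^{-6\beta a}\big(1+O(u^2)\big).$$
Then $\mu_\Lambda^\beta(X_i=B)\le p+Ce^{-\gamma n}$ whenever $n\ge1$ and $\Lambda_{n+1}(i)\subset\Lambda$. Every Gibbs state satisfies
$$e^{-6\beta a}(1-7p)\le\mu(X_i=B)\le p.$$
\end{theo}

As $\beta\to\infty$ we recover the low-noise ensemble stability of \cite{mie}, together with the exact asymptotic frequency of $B$. Players near the boundary have to be excluded if $\Lambda$ is arbitrary, since a player who belongs to no triangle chooses at random.

The game is {\bf supermodular} if $-a\le b\le c$, that is, if the advantage of $B$ does not decrease with the number of $B$-partners. For $a=b+c$ and $b<0$ this means $a<c\le2a$.

\begin{theo}
Let the game be supermodular, let $b<0$, and let (\ref{delta}) hold. Then there is exactly one Gibbs state. Moreover, there are $C,\gamma>0$ such that for all finite $V\subset\Lambda$ and all $\xi,\xi'$, the total variation distance between the restrictions of $\mu_\Lambda^\xi$ and $\mu_\Lambda^{\xi'}$ to $V$ is at most $C\sum_{j\in V}e^{-\gamma d(j,L\setminus\Lambda)}$.
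\end{theo}

Uniqueness does not hold in the whole range of Theorem 1. If $a=b+c<0$ and $a+c\ge0$, then $AAB$ is the only triangle of maximal potential. There are then three extremal Gibbs states at low noise \cite{elsch}, and Theorem 1 applies to all of them.

\section{Comparison with the Ising model}

In this section $J\ge0$. We use the standard properties of the Ising model \cite{ghm}. Conditioning on some of the strategies gives again a distribution $\nu_{V,h}^\xi$. These distributions are positively associated, and they are stochastically increasing in $\xi$ and $h$.

We will construct couplings by a {\bf sequential procedure}. Sites are revealed one at a time, and the next site may be chosen on the basis of what has been seen. Each of the two samples has its own conditional probability of $A$ at this site, given its own revealed values. A sample receives $A$ if a fresh uniform random variable, common to both samples, is below this probability. After any number of steps, the unrevealed part of each sample has the correct conditional law, whatever the rule for choosing sites (see \cite{drt}, Lemma 2.1).

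\begin{prop}\label{switch}
Let $V$ be finite and let $W$ be a nonempty finite connected set disjoint from $V$. Suppose that $\xi=B$ and $\xi'=A$ on $W$, and that $\xi=\xi'$ elsewhere. There is a coupling of $Y\sim\nu_{V,h}^\xi$ and $Y'\sim\nu_{V,h}^{\xi'}$ with the following properties.

\noindent (i) If $\xi=A$ at some site of $\partial W\setminus V$, then $k_A(Y')\le k_A(Y)$.

\noindent (ii) If $\xi=B$ at some site of $\partial W\setminus V$, then $k_B(Y')\ge k_B(Y)$.

\noindent (iii) In all cases, $\chi(Y')\ge\chi(Y)-1$.
\end{prop}

\pf{} We use the coupling of \cite{bema}. Let $\Delta$ consist of $W$ and of the revealed sites at which the samples differ. As long as $\Delta$ has an unrevealed neighbor in $V$, reveal any such neighbor. By monotonicity, $Y=B$ and $Y'=A$ on $\Delta$ at all times. By construction, $\Delta$ is connected. When no such neighbor is left, the unrevealed set has the same boundary condition in both samples, so they agree on it. Thus $Y'$ is obtained from $Y$ by switching one connected set $\Delta\supset W$ from $B$ to $A$.

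The switch creates at most one new $A$-cluster, and it creates none if $\Delta$ has a neighbor in $A(Y)$. This gives (i).

The set $\Delta$ lies in one $B$-cluster of $Y$, and the other $B$-clusters are not affected. Hence $k_B$ can decrease only if $\Delta$ is a whole cluster, and then it decreases by one. This gives (ii).

If $\Delta$ is a whole cluster, it has a neighbor in $A(Y)$, so $k_A$ does not increase. The two unfavorable changes therefore never occur together, which gives (iii). \eop

The proposition is applied through the following identity. If $\tilde\nu\propto F\nu$ for a positive function $F$, then for any events $E,E'$ of positive probability,
\begin{equation}\label{ratio}
\frac{\tilde\nu(E')}{\tilde\nu(E)}=\frac{\nu(E')}{\nu(E)}\cdot\frac{\nu(F\,|\,E')}{\nu(F\,|\,E)}.
\end{equation}
The last factor involves only $\nu$. No monotonicity of $\tilde\nu$ is needed to estimate it.

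\begin{prop}\label{grow}
Let $\lambda\ge1$, $\nu=\nu_{V,h}^\xi$ and $\tilde\nu\propto\lambda^{-k_A}\nu$. Let $P$ be a set of sites outside $V$ on which $\xi=A$. There is a coupling of $X\sim\tilde\nu$ and $Y\sim\nu$ such that $X=A$ on every cluster of $A(Y)\cap V$ which is adjacent to $P$.
\end{prop}

\pf{} In the sequential procedure, reveal at each step a site $j\in V$ adjacent to $P$ or to a revealed site of $A(Y)$. Let $x$ and $y$ be the values revealed so far, and assume that $x\ge y$. Then $j$ has a neighbor known to play $A$ in $X$.

Apply Proposition \ref{switch}(i) to $W=\{j\}$ and to the set of the other unrevealed sites. It gives
$$\nu\big(\lambda^{-k_A}\,|\,x,\ A\mbox{ at }j\big)\ge\nu\big(\lambda^{-k_A}\,|\,x,\ B\mbox{ at }j\big).$$
By (\ref{ratio}) and the monotonicity of $\nu$,
$$\tilde\nu(A\mbox{ at }j\,|\,x)\ge\nu(A\mbox{ at }j\,|\,x)\ge\nu(A\mbox{ at }j\,|\,y).$$
So the relation $x\ge y$ is preserved. When no admissible $j$ is left, all clusters of $A(Y)\cap V$ adjacent to $P$ have been revealed. The remaining sites may be revealed in any order. \eop

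The last ingredient concerns the Ising model alone and is not new in substance; compare \cite{hig} for the square lattice and \cite{dgps}. We need it uniformly in the boundary condition, so we derive it by the method of Duminil-Copin, Raoufi and Tassion \cite{drt}.

\begin{prop}\label{ising}
For $h>0$ there are $C,\gamma>0$ such that $\nu_{\Lambda_n,h}^\xi(0\lra\Gamma_n)\le Ce^{-\gamma n}$ for all $n\ge1$ and $\xi$.
\end{prop}

\pf{} Put $f_0=1$ and $f_n(h)=\nu_{\Lambda_{2n},h}^B(0\lra\Gamma_n)$. These numbers are nonincreasing in $n$ and $h$. The probability in the statement is at most $f_{\lfloor n/2\rfloor}(h)$.

First, $f_n(h)\to0$ for every $h>0$. The Ising model in a nonzero field has a unique Gibbs state $\nu_h$ \cite{ruelle}, and $\lim f_n(h)\le\nu_h(0\lra\infty)$. The state $\nu_h$ is ergodic and dominates $\nu_{-h}$, which is its image under the exchange of strategies. If it had an infinite $B$-cluster, it would therefore also have an infinite $A$-cluster. But infinite clusters of both types do not coexist in $\nu_h$, by the arguments of Burton--Keane and Zhang. For the triangular lattice this is contained in Theorem 6 of the arXiv version of \cite{dgps}.

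We use two results of \cite{drt}.

(a) (Theorem 1.1.) Consider a distribution of finitely many binary variables $\sigma_j$ whose conditional probabilities of $\sigma_j=1$ are nondecreasing in the conditioning. Let $f$ be a nondecreasing function of $\sigma$ with values in $[0,1]$, determined by a decision tree which reveals $j$ with probability $\delta_j$. Then ${\rm Var}f\le\sum_j\delta_j{\rm Cov}(f,\sigma_j)$.

(b) (Lemma 3.1.) Let $F_n$ be a convergent, uniformly bounded sequence of nonnegative, nondecreasing, differentiable functions on $[0,t_0]$ with $F_n'\ge nF_n/\sum_{k<n}F_k$. Then there is $t_1\in[0,t_0]$ such that $F_n(t)$ decays exponentially for $t<t_1$, and $\lim F_n(t)\ge t-t_1$ for $t>t_1$.

In $\nu_{\Lambda_{2n},h}^B$, let $\sigma_j$ be the indicator of $B$ at $j$ and let $f$ be the indicator of $0\lra\Gamma_n$. For $1\le k\le n$, the value of $f$ is determined by revealing $\Gamma_k$ and exploring in $\Lambda_n$ the $B$-clusters which meet it. A site is revealed only if it lies in $\Gamma_k$ or has a neighbor $l\in\Lambda_n$ with $l\lra\Gamma_k$. By monotonicity, $l\lra\Gamma_k$ has probability at most $f_{\lfloor s/2\rfloor}$, where $s=|k-d(0,l)|$.

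Put $S_n=\sum_{k<n}f_k\ge1$. For a fixed $l$, each value of $\lfloor s/2\rfloor$ occurs for at most four values of $k$. Hence for every site the sum over $k$ of the revealment probabilities is at most $1+24S_n\le25S_n$. The covariances in (a) are nonnegative and their sum is $-f_n'(h)$. Summing (a) over $k$ gives
$$-f_n'\ge\frac{n}{25S_n}\,f_n(1-f_n).$$
For $h\ge0$ we have $1-f_n\ge(1+e^{6\beta J})^{-1}$. So (b) applies to $F_n(t)=25(1+e^{6\beta J})f_n(t_0-t)$, for any $t_0>0$. Since $F_n(t)\to0$ for all $t<t_0$, we must have $t_1=t_0$. \eop

\section{Islands of the losing strategy}

\pf{ of Theorem 1} Condition (\ref{delta}) holds when $a\ge b+c$, so we assume only (\ref{delta}), $J\ge0$ and $b<0$.

Suppose first that $\theta\le0$. By Proposition \ref{euler} and (\ref{flip}), the odds of $B$ against $A$ at a site with $k$ neighbors playing $B$ are
$$e^{\beta[2J(k-3)-H+\theta(1-s)]}\le e^{\beta[2J(k-3)-H-2\theta]}=e^{\beta[2J(k-3)+6b]}.$$
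The last expression gives the odds in the Ising model with $h=-6\beta b>0$, and it is nondecreasing in $k$. By Holley's theorem \cite{ghm},
\begin{equation}\label{holley}
\mu_V^\xi\ \mbox{ stochastically dominates }\ \nu_{V,-6\beta b}^\xi\qquad(\theta\le0).
\end{equation}
Then (\ref{prev}) follows from Proposition \ref{ising}.

Now let $\theta>0$, so that $\lambda>1$. This is the case when $a=b+c$. The seven-site hexagons $\Lambda_1(z)$, with $z$ in a sublattice of index seven, partition $L$. We call them tiles. Fix $n\ge2$, and let $\Lambda$ be the union of the tiles which meet $\Lambda_n$. Since $\Lambda_n\subset\Lambda\subset\Lambda_{n+2}$, it is enough to bound $\mu_\Lambda^\xi(0\lra\Gamma_n)$ uniformly in $\xi$. Write $\nu=\nu_{\Lambda,\beta H}^\xi$.

\vspace{2mm}
\noindent{\em Step 1: marking the $B$-clusters.} Sample $X$ from $\mu_\Lambda^\xi$. Mark each $B$-cluster of $X$ in $L$ independently with probability $1-1/\lambda$. To be specific, every site tosses its own coin, and a cluster uses the coin of its first site in a fixed order. Let $M$ be the union of the marked clusters and $k(M)$ their number. By (\ref{tilt}), the joint law of $(X,M)$ is proportional to
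$$\nu(X)\,\lambda^{-k_A(X)}\,(\lambda-1)^{k(M)}\,{\bf 1}\{X=B\mbox{ on }M,\ X=A\mbox{ on }\partial M\}.$$
Put $\Pi=\Lambda\cap(M\cup\partial M)$ and $V=\Lambda\setminus\Pi$. Given $M$, the configuration $X$ has the law $\tilde\nu$ of Proposition \ref{grow} in $V$. The boundary condition is $B$ on $M$, $A$ on $\partial M$, and $\xi$ elsewhere.

The cluster of the origin is unmarked with probability $1/\lambda$, and in that case it avoids $\Pi$. Therefore
\begin{equation}\label{s1}
\mu_\Lambda^\xi(0\lra\Gamma_n)\le\lambda\,{\bf P}\big(\mbox{a path in $B(X)\cap V\cap\Lambda_n$ joins $0$ to $\Gamma_n$}\big).
\end{equation}

\noindent{\em Step 2: passing to the Ising model.} For $Q\subset\Lambda$ and a configuration $Y$, let $R(Y,Q)$ be the union of the clusters of $A(Y)\cap\Lambda$ which meet $Q$. Let $E(Q)$ be the event that some path in $\Lambda_n$ from $0$ to $\Gamma_n$ avoids $R(Y,Q)$. Put
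$$\varphi(Q)=\nu\big(E(Q)\,\big|\,Y=A\mbox{ on }Q\big).$$
The event $E(Q)$ is decreasing in $Y$, and it shrinks when $Q$ grows. Hence $\varphi$ is nonincreasing in $Q$.

Given $M$, apply Proposition \ref{grow} with $P=\Lambda\cap\partial M$. In the resulting Ising sample $Y$, change the strategies on $\Lambda\cap M$ to $A$. No site of $V$ is adjacent to $M$, so the modified $Y$ has the law $\nu(\,\cdot\,|\,A\mbox{ on }\Pi)$. For the same reason, a path in $\Lambda$ from $V$ to $\Pi$ first enters $\Pi$ at a site of $P$. Thus $X=A$ on $R(Y,\Pi)\cap V$, and the path in (\ref{s1}) avoids $R(Y,\Pi)$. We obtain
\begin{equation}\label{s2}
\mu_\Lambda^\xi(0\lra\Gamma_n)\le\lambda\,{\bf E}\,\varphi(\Pi).
\end{equation}

\noindent{\em Step 3: $\Pi$ contains an independent random set.} Call a tile $\Lambda_1(z)\subset\Lambda$ special if $\{z\}$ is a marked cluster. A special tile is contained in $\Pi$. Whether a tile is special depends only on the strategies in it and on the coin at its center. By (\ref{fe}), given the status of all other tiles, a tile is special with probability at least
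$$\epsilon=(1-1/\lambda)\,\omega.$$
So the set of special tiles dominates an independent choice of tiles with density $\epsilon$.

Put $g=\epsilon/7$. Let $\Pi_0$ contain each site of $\Lambda$ independently with probability $1-e^{-g}$. Tiles meet $\Pi_0$ independently, each with probability $1-e^{-\epsilon}\le\epsilon$. We can therefore couple the two sets so that $\Pi_0\subset\Pi$, and
\begin{equation}\label{s3}
{\bf E}\,\varphi(\Pi)\le{\bf E}\,\varphi(\Pi_0).
\end{equation}

\noindent{\em Step 4: the random set acts as a field.} This step uses the familiar ghost representation of a field. Take $Y\sim\nu_{\Lambda,\beta H+g}^\xi$ independent of $\Pi_0$, and put $\Pi_1=\Pi_0\cap A(Y)$. The pair $(Y,\Pi_1)$, with $Y=A$ on $\Pi_1$, has probability proportional to
$$\nu(Y)\,e^{-g|B(Y)\cap\Lambda|}\,(1-e^{-g})^{|\Pi_1|}\,e^{-g(|A(Y)\cap\Lambda|-|\Pi_1|)}=e^{-g|\Lambda|}\,\nu(Y)\,(e^g-1)^{|\Pi_1|}.$$
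Given $\Pi_1$, the law of $Y$ is thus $\nu(\,\cdot\,|\,A\mbox{ on }\Pi_1)$. Since $\Pi_1\subset\Pi_0$,
\begin{equation}\label{s4}
{\bf E}\,\varphi(\Pi_0)\le{\bf E}\,\varphi(\Pi_1)={\bf P}\big(Y\in E(\Pi_1)\big).
\end{equation}

The field $\beta H+g$ is positive. This is clear if $H\ge0$. If $H<0$, then $\theta=-3b-H/2>-3b$, and (\ref{delta}) gives
$$g>\frac{(1-e^{3\beta b})e^{-24\beta r}}{896}>2\beta(b+c-a)=-\beta H.$$

\noindent{\em Step 5: a blocking circuit.} Let $\ell=\lfloor n/2\rfloor$. Apply Proposition \ref{ising} in $\Lambda_{n-\ell}(j)$ for each of the $6\ell$ sites $j\in\Gamma_\ell$. It shows that a $B$-path of $Y$ joins $\Gamma_\ell$ to $\Gamma_n$ with probability at most $6\ell Ce^{-\gamma(n-\ell)}$.

If there is no such path, then by planar duality an $A$-circuit in $\Lambda_n\setminus\Lambda_{\ell-1}$ surrounds the origin. Choose one by a rule depending only on $Y$. It has at least $\ell$ sites, so it misses $\Pi_0$ with conditional probability at most $e^{-g\ell}$. If it meets $\Pi_0$, it is contained in $R(Y,\Pi_1)$. It then blocks every path from $0$ to $\Gamma_n$, and $E(\Pi_1)$ fails. Together with (\ref{s2})--(\ref{s4}), this gives
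$$\mu_\Lambda^\xi(0\lra\Gamma_n)\le\lambda\big(6\ell Ce^{-\gamma(n-\ell)}+e^{-g\ell}\big).$$
We have proved (\ref{prev}).

\vspace{2mm}
\noindent{\em Step 6: Gibbs states.} The remaining claims follow from (\ref{prev}), for either sign of $\theta$, by a standard block argument. Fix a Gibbs state and a positive integer $N$. Call a point $z$ of the sublattice $NL$ bad if a $B$-path joins $\Lambda_N(z)$ to $\Gamma_{2N}(z)$. Given the strategies outside $\Lambda_{2N}(z)$, this has probability at most $\eta=|\Lambda_N|Ce^{-\gamma N}$.

Suppose that the $B$-cluster of $i$ has at least $k>|\Lambda_{2N}|$ sites. Then all $z\in NL$ within distance $N$ of the cluster are bad, and there are at least $s=\lceil k/|\Lambda_N|\rceil$ of them. They include a fixed point $z_0$ near $i$. They form a connected set in the graph of degree 36 which joins points of $NL$ at distance at most $3N$.

This graph has at most $100^s$ connected sets of size $s$ containing $z_0$. Each such set has at least $s/61$ points at mutual distances greater than $4N$. The probability in question is therefore at most $(100\,\eta^{1/61})^s$. Taking $N$ large gives the exponential tail.

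A $B$-circuit around the origin passes through a site of the positive horizontal half-axis, say at distance $k$, and then it has at least $k$ sites. By the Borel--Cantelli lemma, only finitely many $B$-clusters contain such a circuit, and all of them are finite. So a large hexagon is surrounded by no $B$-circuit, and by duality there is an infinite $A$-cluster. Since all $B$-clusters are finite, every hexagon is surrounded by an $A$-circuit. Hence the infinite $A$-cluster is unique. \eop

\section{Frequencies of strategies}

Theorem 1 allows us to replace any boundary condition by the boundary condition $A$. Let $\mu$ be Gibbsian in $\Lambda_n(i)$. Let $K$ be the set of sites joined to $\Gamma_n(i)$ by a $B$-path in $\Lambda_n(i)$, and put
$$V_n=\Lambda_{n-1}(i)\setminus(K\cup\partial K).$$
The value of $K$ is determined by strategies outside $V_n$, and all players in $\partial V_n$ use $A$. Therefore
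\begin{equation}\label{mix}
\mbox{given $K$, the strategies in $V_n$ have the law }\mu_{V_n}^A.
\end{equation}
If $A$ prevails and $\mu$ is a Gibbs state, then $V_n$ contains any fixed finite set with probability tending to one as $n\to\infty$.

\pf{ of Theorem 2} If $\theta\le0$, then (\ref{holley}) shows that every Gibbs state dominates the Ising state $\nu_h$ with $h=-6\beta b>0$. By Griffiths' inequality, $\nu_h(X_i=A)\ge(1+e^{-h})^{-1}>1/2$.

Let $\theta>0$, and recall that $H\ge0$. We compare runs of the two strategies along a lattice line. Let $v$ be a unit lattice vector. For $l\ge1$, consider the following patterns on the sites $0,v,\dots,lv$:
$$E_l=\{B\,B\cdots B\,A\},\qquad E_l'=\{B\,A\cdots A\,A\}.$$
We have $E_1=E_1'$. For $l\ge2$ the patterns differ exactly on the connected set $W=\{v,\dots,(l-1)v\}$. Let $V$ be a finite set containing $0,v,\dots,lv$, and let $\nu=\nu_{V,\beta H}^A$.

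We claim that $\nu(E_l')\ge\nu(E_l)$. Take a finite set $V'\supset V$ invariant under the reflection $j\mapsto lv-j$. Let $q^A$ and $q^B$ be the ratios of the probabilities of $E_l'$ and $E_l$ in $\nu_{V',0}^A$ and $\nu_{V',0}^B$. Once we condition on $B$ at $0$ and $A$ at $lv$, the event $E_l'$ is increasing and $E_l$ is decreasing. Hence
$$\nu(E_l')/\nu(E_l)\ge q^A\ge q^B.$$
The reflection, combined with the exchange of strategies, interchanges the two boundary conditions and the two events. So $q^B=1/q^A$ and $q^A\ge1$, which proves the claim.

In both patterns $W$ has the $B$-neighbor $0$ and the $A$-neighbor $lv$. Parts (i) and (ii) of Proposition \ref{switch} couple $Y\sim\nu(\,\cdot\,|E_l)$ and $Y'\sim\nu(\,\cdot\,|E_l')$ so that $\chi(Y')\ge\chi(Y)$. By (\ref{tilt}) and (\ref{ratio}),
\begin{equation}\label{runs}
\mu_V^A(E_l')\ge\mu_V^A(E_l).
\end{equation}

For $l=2$ we can do better, provided that $\Lambda_1(v)\subset V$. Let $F$ be the event that the strategies alternate around $v$, with $B$ at $0$. This is compatible with $A$ at $2v$. In the coupling, reveal first the four other neighbors of $v$. Let $G$ be the event that both samples agree with $F$ at these sites.

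All conditional one-site probabilities of $\nu$ are at least $\alpha=(1+e^{\beta(6J+H)})^{-1}$, so ${\bf P}(G)\ge\alpha^4$. Given $G$, the law of $Y$ is $\nu(\,\cdot\,|E_2\cap F)$. On $G$ the samples differ only at $v$, and $\chi(Y')=\chi(Y)+2$ by (\ref{flip}) with $s=3$. Consequently,
\begin{eqnarray*}
\nu(\lambda^\chi|E_2')-\nu(\lambda^\chi|E_2)&\ge&(\lambda^2-1)\,\alpha^4\,\nu(\lambda^\chi|E_2\cap F)\\
&\ge&(\lambda^2-1)\,\alpha^4\,\nu(\lambda^\chi{\bf 1}_F|E_2).
\end{eqnarray*}
Multiply by $\nu(E_2)/\nu(\lambda^\chi)$ and use $\nu(E_2')\ge\nu(E_2)$. The event $E_2\cap F$ is a pattern on $\Lambda_1(v)$, so (\ref{fe}) gives
\begin{equation}\label{gap}
\mu_V^A(E_2')-\mu_V^A(E_2)\ge(\lambda^2-1)\,\alpha^4\,\omega=:2\kappa>0.
\end{equation}

By (\ref{mix}), the inequalities (\ref{runs}) and (\ref{gap}) hold in every Gibbs state $\mu$. Since $B$-clusters are finite, $\mu(X_0=B)=\sum_{l\ge1}\mu(E_l)$. The translates of $E_l'$ by $-lv$ are disjoint subsets of $\{X_0=A\}$. If $\mu$ is translation invariant, it follows that
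$$\mu(X_0=A)\ge\sum_{l\ge1}\mu(E_l')\ge\mu(X_0=B)+2\kappa.$$

Finally, for either sign of $\theta$, extend $\mu_\Lambda^\beta$ by $A$ outside $\Lambda$ and average its translates by $-i$ over $i\in\Lambda$. If $|\partial\Lambda|/|\Lambda|\to0$, every limit point of these averages is a translation-invariant Gibbs state. This gives the statement about stationary states. \eop

\pf{ of Theorem 3} Here $H=0$ and $\lambda=e^{3\beta(c-a)}=e^{-6\beta a}u^{-3}$. Let $V$ be a finite set containing $i$, and let $\nu=\nu_{V,0}^A$. By monotonicity, $\nu(X_i=A)\ge(1+m)/2$. Proposition \ref{switch}(iii) with $W=\{i\}$ gives
$$\nu(\lambda^\chi|X_i=B)\le\lambda\,\nu(\lambda^\chi|X_i=A).$$
By (\ref{ratio}),
$$\mu_V^A(X_i=B)\le\frac{\mu_V^A(X_i=B)}{\mu_V^A(X_i=A)}\le\lambda\,\frac{1-m}{1+m}=p.$$

Now let $\mu$ be Gibbsian in $\Lambda_n(i)$. If $X_i=B$, then $i\in K$ or $i\in V_n$. By (\ref{prev}) and (\ref{mix}), $\mu(X_i=B)\le p+Ce^{-\gamma n}$. This proves both upper bounds.

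Switching one player inside an all-$A$ hexagon lowers the potential by $6a$. Hence every Gibbs state satisfies
$$\mu(X_i=B)\ge e^{-6\beta a}\mu\big(A\mbox{ on }\Lambda_1(i)\big)\ge e^{-6\beta a}(1-7p).$$
The asymptotic form of $p$ follows from $m=1-2u^3+O(u^5)$. \eop

\pf{ of Theorem 4} Supermodularity implies $a+c\ge0$, so $A$ prevails by Theorem 1. Each triangle at a site contributes $-\beta a$, $\beta b$ or $\beta c$ to the logarithm of the odds of $B$, according as none, one or both partners play $B$. These numbers form a nondecreasing sequence. By Holley's theorem, $\mu_\Lambda^\xi$ is stochastically increasing in $\xi$.

Couple $X\sim\mu_\Lambda^\xi$ and $Y\sim\mu_\Lambda^B$ sequentially. At each step reveal a site adjacent to $L\setminus\Lambda$ or to a revealed site of $B(Y)$. Then $X\ge Y$ on the revealed sites. When no admissible site is left, the unrevealed set is surrounded by $A$-players in both samples, so the samples agree on it.

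Thus $X_j\ne Y_j$ implies that a $B$-path of $Y$ joins $j$ to a neighbor of $L\setminus\Lambda$. Applying (\ref{prev}) with $n=d(j,L\setminus\Lambda)-1$, and enlarging $C$, we bound the probability of this by $Ce^{-\gamma d(j,L\setminus\Lambda)}$. Summing over $j\in V$, and doing the same for $\xi'$, gives the estimate. Uniqueness follows by letting $\Lambda$ increase to $L$. \eop

\section{Summary}

For three-player coordination games on the triangular lattice whose homogeneous Nash configurations have equal potentials, the choice between the strategies does not depend on the noise level. The strictly better reply to a mixed pair of partners forms the unique infinite cluster and is used by a strict majority of a large population. The other strategy survives only on islands whose sizes have exponential tails. Low-noise ensemble stability is the limiting case of this picture, in which the density of the islands is asymptotic to $e^{-6\beta\min(a,c)}$.

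Uniqueness of the Gibbs state at every noise level was proved only for supermodular payoffs. We do not know whether it holds at every noise level when $a=b+c$ and $c>2a>0$. The games of \cite{mie} with $a=b>0$ and $c<0$, and the nonpotential games considered there, are not covered by our argument.

\end{document}
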